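# The quasistatic limit for fractional impulsive differential hemivariational inequalities with an application

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional impulsive differential hemivariational inequalities describe elastic bodies under shocks, yet they neglect inertia. We determine when this is legitimate, without adding any viscosity. We assume a linear symmetric elasticity operator, a coercive energy, a contact law of linear growth, and a Lipschitz traction law that is the gradient of a strongly convex function of the boundary displacement. As the mass vanishes, dynamic energy solutions converge along subsequences to quasistatic solutions for all admissible data if and only if the Caputo order is less than one and a unique continuation property holds. The convergence is uniform for the traction, strong in $L^2$ for the displacement, and weak for the stress. At order one, a single impulse can produce a wrong limiting traction. The convergence theorem applies to homogeneous bodies, and to isotropic bodies with Lipschitz shear modulus, when the traction acts on any nonempty open part of the boundary. For homogeneous bodies satisfying the usual smallness condition, we prove a logarithmic error bound. In general no power rate holds uniformly over bounded data.

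**Keywords:** Fractional impulsive equation; Hemivariational inequality; Vanishing inertia; Unique continuation; Frictional contact.

**2020 AMS Subject Classification:** 34A08; 35B25; 49J40; 74M10; 74M15.

## 1. Introduction

Let $V\subset H\subset V^*$ be an evolution triple of nonzero real separable Hilbert spaces, and let $Y,Z$ be real separable Hilbert spaces. Fix $Q=[0,T]$, times $0<\tau_1<\dots<\tau_m<T$ with $m\ge1$, an order $0<\kappa\le1$, and maps
$$f:Q\times Z\times Z\to Z,\quad \Theta_j:Z\to Z,\quad A:V\to V^*,\quad N:V\to Y,\quad P:V\to Z,\quad J:Y\to\mathbb R,\quad \ell:Q\to V^*.$$
Weng, Chen, Huang and O'Regan [18] introduced the fractional impulsive differential hemivariational inequality (FIDHVI). We study it in the following form, modelled on their contact problem: find $z:Q\to Z$ and $y:Q\to V$ such that
$$\begin{cases}
{}^CD_0^\kappa z(t)=f(t,z(t),Py(t)),\quad t\ne\tau_j,\\
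\Lambda z(\tau_j)=\Theta_j(z(\tau_j^-)),\quad j=1,\dots,m,\qquad z(0)=z_0,\\
\langle Ay(t),x\rangle+J^\circ(Ny(t);Nx)\ge\langle P^*z(t)+\ell(t),x\rangle,\quad\forall x\in V.
\end{cases}\tag{1.1}$$
Here ${}^CD_0^\kappa$ is the Caputo derivative and $\Lambda z(\tau_j)=z(\tau_j^+)-z(\tau_j^-)$. In mechanics, $y$ is the displacement and $z$ is a surface traction subject to shocks. The operators $P$ and $N$ are the traces on the loaded surface and on the contact surface.

If the mass, of size $\varepsilon^2$, is retained, the displacement $u$ instead satisfies
$$\begin{cases}
{}^CD_0^\kappa z(t)=f(t,z(t),Pu(t)),\quad t\ne\tau_j,\\
\Lambda z(\tau_j)=\Theta_j(z(\tau_j^-)),\quad j=1,\dots,m,\qquad z(0)=z_0,\\
\langle\varepsilon^2u''(t)+Au(t),x\rangle+J^\circ(Nu(t);Nx)\ge\langle P^*z(t)+\ell(t),x\rangle,\quad\forall x\in V,\\
u(0)=u_0,\qquad\varepsilon u'(0)=u_1.
\end{cases}\tag{1.2}$$

This paper asks whether (1.1) is the limit of (1.2) as $\varepsilon\to0$. Inertia is normally neglected because the loads vary slowly, and an impulsive load does not. Each shock starts a vibration whose amplitude is independent of $\varepsilon$, and neither the body nor the contact law contains a damping term. Only the traction law can remove this vibration. Formally, it damps a mode of frequency $1/\varepsilon$ at a rate of order $\varepsilon^{\kappa-1}$, which diverges exactly when $\kappa<1$.

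We work under the hypotheses of Section 3. In particular, $A$ is linear and symmetric, $A$ and $J$ do not depend on time, and $f(t,z,\cdot)$ is the gradient of a strongly convex function. These structural conditions are not imposed in [18]. Our results are as follows.

- **(i)** Energy solutions of (1.2) converge along subsequences to solutions of (1.1), for all admissible data, if and only if $\kappa<1$ and no time-harmonic motion is invisible from the loaded surface (Theorem 4.1). No smallness condition is needed.
- **(ii)** For $\kappa=1$ and $P\ne0$, there is an admissible traction law for which one impulse, applied to a body at rest, leads to a wrong traction in the limit (Lemma 4.3).
- **(iii)** Under the conditions in (i) and the smallness condition of [18], we estimate the error (Theorem 4.2). For an elastic rod with $\frac12<\kappa<1$ and a Lipschitz contact law, it is $O(\varepsilon^{(1-\kappa)/2})$.
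- **(iv)** The condition on time-harmonic motions holds for homogeneous bodies and for isotropic bodies with Lipschitz shear modulus, whenever the loaded surface has interior points. For homogeneous bodies with $\kappa<1$ and the smallness condition, the error is $O(|\log\varepsilon|^{-\vartheta})$ for some $\vartheta>0$. On a suitable annulus, the worst error over bounded data is at least $c/|\log\varepsilon|$ (Theorems 5.1 and 5.2).

Differential variational inequalities were studied systematically by Pang and Stewart [15], and hemivariational contact models are treated in [14]. For FIDHVI, the paper [18] addresses solvability and perturbations of $J$, taking the quasistatic model as given.

The closest result on vanishing inertia that we know for hemivariational inequalities is due to Migórski and Ochal [13], who use a coercive viscosity operator. Viscosity is also present in the work of Dal Maso and Scala [5] on plasticity, and in that of Agostiniani [1] and Scilla and Solombrino [16] on nonconvex energies in finite dimensions. Gidoni and Riva [7] replace it, in finite dimensions, by dry friction acting on every degree of freedom. Dal Maso and Sapio [4] treat a linear material with memory throughout the body. Without damping the quasistatic approximation can fail, as Lazzaroni and Nardini [9] showed for a peeling test. Fractional boundary damping of a linear wave equation with fixed mass was studied by Mbodje and Montseny [12]. We know of no earlier quasistatic limit for an undamped elastic body with a nonsmooth contact law and shocks, in which all dissipation comes from memory on part of the boundary.

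Several tools are borrowed. Lemma 3.2 starts from the convexity argument for fractional derivatives (see Zacher [19]) and uses the doubling device behind Marchaud's inequality. The passage from a resolvent inequality to an estimate in time follows Burq and Zworski [2]. The logarithmic estimates use ideas of John [8] and of Lebeau and Robbiano [10].

Section 2 fixes the notions of solution. Section 3 solves (1.2) with bounds independent of $\varepsilon$. Section 4 contains the convergence results, and Section 5 treats the contact problem.

## 2. Preliminaries

We write $|\cdot|$ for the norm of $H$, $\|\cdot\|_*$ for that of $V^*$, and $\|\cdot\|$ for those of $V,Y,Z$. For a Hilbert space $X$, the norm and inner product of $L^2(\mathbb R;X)$ are $\|\cdot\|_2$ and $(\cdot,\cdot)_2$. The space $\mathcal IC(Q;X)$ consists of the left continuous functions that are continuous away from the $\tau_j$ and have right limits there. We denote Clarke's directional derivative and generalized gradient by $J^\circ$ and $\partial J$. Recall that $J^\circ$ is upper semicontinuous [3].

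Let $I^\kappa w(t)=\Gamma(\kappa)^{-1}\int_0^t(t-s)^{\kappa-1}w(s)\,ds$. As in [6, 18], the impulsive equation with input $v:Q\to Z$ means
$$z=\zeta+I^\kappa w,\qquad \zeta(t)=z_0+\sum_{\tau_j<t}\Theta_j(z(\tau_j)),\qquad w(t)=f(t,z(t),v(t)).\tag{2.1}$$

**Definition 2.1.** A solution of (1.1) is a pair $(z,y)\in\mathcal IC(Q;Z)\times L^\infty(Q;V)$ that satisfies (2.1) with $v=Py$, and the inequality in (1.1) for a.e. $t$.

For a function $\phi$ on $Q$, let $\phi^t$ equal $\phi$ on $(0,t)$ and zero elsewhere on $\mathbb R$. For $h>0$ put $\delta_h\phi(s)=\phi(s)-\phi(s-h)$ and $h_*=\min\{h,1\}$. If $\kappa<1$, set
$$\alpha=1-\kappa,\qquad d\mu(h)=\frac{\alpha\,dh}{\Gamma(\kappa)h^{1+\alpha}},\qquad[\phi]^2=\int_0^\infty\|\delta_h\phi\|_2^2\,d\mu,\qquad\mathcal B(\phi,\chi)=\int_0^\infty(\delta_h\phi,\chi)_2\,d\mu.$$
Note that $\int h_*\,d\mu<\infty$. If $\kappa=1$, set $[\phi]=0$ and $\mathcal B(\phi,\chi)=(\phi,\chi)_2$.

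**Lemma 2.1.** (a) If $\kappa<1$, then
$$\int_0^\infty|(\delta_h\phi,\chi)_2|\,d\mu\le C[\phi][\chi],\qquad\|\delta_h\phi\|_2^2\le Ch^\alpha[\phi]^2.$$
(b) If $0<\kappa\le1$, $w\in L^\infty(Q;Z)$ and $v:Q\to Z$ is Lipschitz, then
$$\int_0^t(I^\kappa w,v')\,ds=(I^\kappa w(t),v(t))-\mathcal B(w^t,v^t).$$

**Proof.** We have $\int_0^\infty|1-e^{-i\sigma h}|^p\,d\mu(h)=c_p|\sigma|^\alpha$ for $p=1,2$, and $|1-e^{-i\sigma h}|^2\le4|\sigma h|^\alpha$. Thus (a) follows from Plancherel's theorem.

Part (b) is immediate for $\kappa=1$. For $\kappa<1$, put $w_h(s)=\int_{s-h}^sw^t$. Since $\mu((s,\infty))=s^{\kappa-1}/\Gamma(\kappa)$, we have $I^\kappa w=\int w_h\,d\mu(h)$ on $[0,t]$. Moreover,
$$\int_0^t(w_h,v')\,ds=(w_h(t),v(t))-(\delta_hw^t,v^t)_2.$$
Since $\|w_h\|\le Ch_*$, we may integrate this identity with respect to $\mu$. $\square$

For a pair $(z,u)$, write $v=Pu$, $w=f(\cdot,z,v)$ and $g=P^*z+\ell$. The energy and the work of the load are
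$$E(t)=\tfrac12|\varepsilon u'(t)|^2+\tfrac12\langle Au(t),u(t)\rangle+J(Nu(t)),$$
$$W(t)=\langle g(t),u(t)\rangle-\langle g(0),u_0\rangle-\sum_{\tau_j<t}\langle\Lambda g(\tau_j),u(\tau_j)\rangle-\int_0^t\langle\dot\ell,u\rangle\,ds-\mathcal B(w^t,v^t),$$
where $\dot\ell$ is the a.e. derivative of $\ell$. Under the hypotheses below, Lemma 2.1(b) gives $W(t)=\int_0^t\langle g,u'\rangle\,ds$ whenever $u:Q\to V$ is Lipschitz.

**Definition 2.2.** An energy solution of (1.2) is a pair $(z,u)$ with
$$z\in\mathcal IC(Q;Z),\quad u\in L^\infty(Q;V),\quad u'\in L^\infty(Q;H),\quad u''\in L^\infty(Q;V^*),$$
which satisfies (2.1) with $v=Pu$, the initial conditions, the inequality in (1.2) for a.e. $t$, and
$$E(t)\le E(0)+W(t),\qquad\forall t\in Q.\tag{2.2}$$

We use the representatives of $u$ and $u'$ that are weakly continuous in $V$ and $H$. After Lemma 3.1 we check that $W(t)$ is finite.

## 3. Existence and uniform estimates

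The following hypotheses are in force from now on.

- **(HA)** The embedding $V\subset H$ is compact. The operator $A\in L(V,V^*)$ is symmetric, and $\langle Ax,x\rangle\ge m_A\|x\|^2$ with $m_A>0$.
- **(HN)** $N$ and $P$ are linear, and $\|Nx\|^2+\|Px\|^2\le C\|x\|\,|x|$ for $x\in V$.
- **(HJ)** $J$ is locally Lipschitz, $\|\partial J(a)\|\le m_J(1+\|a\|)$, and $\frac12\langle Ax,x\rangle+J(Nx)\ge c\|x\|^2-C$ with $c>0$.
- **(Hf)** $f$ is Lipschitz, and $f(t,z,\cdot)=\nabla\psi(t,z,\cdot)$, where $\psi(t,z,\cdot)-\frac{m_f}2\|\cdot\|^2$ is convex for a fixed $m_f>0$. We normalize $\psi(t,z,0)=0$.
- **(HI)** Each $\Theta_j$ is Lipschitz.
- **(Hg)** $\ell\in\mathcal IC(Q;V^*)$ is Lipschitz on each component of $Q\setminus\{\tau_1,\dots,\tau_m\}$.

We take $0<\varepsilon\le\min\{1/2,T/3\}$. The initial values and the load may depend on $\varepsilon$, subject to
$$\|u_0\|+|u_1|+\|\ell\|_{L^\infty(Q;V^*)}+\|\dot\ell\|_{L^\infty(Q;V^*)}\le R.\tag{3.1}$$
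Fix $r\ge2$ with $r\kappa>1$. Positive constants $c,C$ may depend on $r$, $R$ and the fixed data, including $\kappa$. They do not depend on $\varepsilon,t,h$ or on the particular solution.

**Lemma 3.1.** For $v\in L^\infty(Q;Z)$, equation (2.1) has a unique solution $z\in\mathcal IC(Q;Z)$. Put $b(t)=1+\|v\|_{L^r(0,t;Z)}$ and $q(s)=(1,s,z(s))\in\mathbb R^2\times Z$.

(a) We have $\sup_{s\le t}\|z(s)\|\le Cb(t)$. If $\tilde z$ corresponds to $\tilde v$, then $\sup_Q\|z-\tilde z\|\le C\|v-\tilde v\|_{L^r(Q;Z)}$.

(b) For every $\eta>0$,
$$\|\delta_hw^t\|_2\le C\big(\|\delta_hq^t\|_2+\|\delta_hv^t\|_2\big),\qquad\|\delta_hq^t\|_2\le\eta\|\delta_hv^t\|_2+C_\eta b(t)h_*^{1/2}.$$

**Proof.** Existence and uniqueness follow by applying the contraction principle, with an exponential weight, on successive impulse intervals. Hölder's inequality gives $I^\kappa\|v\|(s)\le C\|v\|_{L^r(0,t)}$ for $s\le t$, and likewise for $v-\tilde v$. The singular Gronwall inequality and induction over the impulses then give (a).

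The first inequality in (b) holds pointwise. If $s$ and $s-h$ both lie in $(0,t)$, use the Lipschitz continuity of $f$. If only one does, use $\|w\|\le C(\|q\|+\|v\|)$.

For the second, let $k(s)=s^{\kappa-1}/\Gamma(\kappa)$ on $(0,T)$ and $k=0$ elsewhere. Write $k=k_1+k_2$ with $\|k_1\|_{L^1}\le\eta'$ and $k_2\in C_c^\infty(0,T)$. On $(-\infty,t)$,
$$\delta_hz^t=\delta_h\zeta^t+k_1*\delta_hw^t+(\delta_hk_2)*w^t.$$
By (a), $\|w^t\|_2\le Cb(t)$, and $\zeta^t$ has at most $m+2$ jumps, each of size at most $Cb(t)$. On $(t,\infty)$, the function $\delta_hz^t$ is bounded by $Cb(t)$ and supported in a set of measure at most $\min\{h,T\}$. The first two components of $q^t$ contribute at most $Ch_*^{1/2}$. Hence
$$\|\delta_hq^t\|_2\le\eta'\|\delta_hw^t\|_2+C_{\eta'}b(t)h_*^{1/2}.$$
Insert the first inequality and choose $\eta'$ small. $\square$

If $u$ has the regularity of Definition 2.2, then $v=Pu$ is $\frac12$-Hölder continuous by (HN). Lemma 3.1 therefore gives
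$$\|\delta_hv^t\|_2+\|\delta_hw^t\|_2\le C'h_*^{1/2},\tag{3.2}$$
where $C'$ depends on the norms of $u$ in $L^\infty(Q;V)$ and of $u'$ in $L^\infty(Q;H)$. Thus $[v^t]$, $[w^t]$ and $W(t)$ are finite.

The next lemma shows that the traction law dissipates energy, up to a term of lower order.

**Lemma 3.2.** In the setting of Lemma 3.1, if $[v^t]<\infty$, then
$$\mathcal B(w^t,v^t)\ge\frac{m_f}4[v^t]^2-Cb(t)^2.$$

**Proof.** For $\kappa=1$ this follows from Lemma 3.1(a). Let $\kappa<1$ and define
$$\Psi_s(a)=\begin{cases}\psi(s,z(s),a),&0<s<t,\\ \psi(0,0,a)-(f(0,0,0),a),&\text{otherwise.}\end{cases}$$
Each $\Psi_s$ is $m_f$-strongly convex, vanishes at zero, and has a uniformly Lipschitz gradient. For all $s,s'\in\mathbb R$ and $a\in Z$,
$$\nabla\Psi_s(v^t(s))=w^t(s),\qquad\|\nabla\Psi_s(a)-\nabla\Psi_{s'}(a)\|\le C\|q^t(s)-q^t(s')\|.\tag{3.3}$$
Set
$$G(h)=\int_{\mathbb R}\big(\Psi_s(v^t(s))-\Psi_s(v^t(s+h))\big)\,ds.$$
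Since $(\delta_hw^t,v^t)_2=\int(w^t(s),v^t(s)-v^t(s+h))\,ds$, we obtain
$$\frac{m_f}2\|\delta_hv^t\|_2^2\le(\delta_hw^t,v^t)_2-G(h)\le C\|\delta_hv^t\|_2^2.\tag{3.4}$$
In particular, $G\in L^1(\mu)$ by Lemmas 2.1(a) and 3.1(b).

Insert the intermediate value $v^t(s+h)$ in $G(2h)$ and translate the second resulting integral by $h$. This gives
$$G(2h)-2G(h)=\int_{\mathbb R}\Big((\Psi_{s-h}-\Psi_s)(v^t(s))-(\Psi_{s-h}-\Psi_s)(v^t(s+h))\Big)ds.$$
By (3.3), the absolute value is at most $C\|\delta_hq^t\|_2\|\delta_hv^t\|_2$. Also $\int G(2h)\,d\mu=2^\alpha\int G\,d\mu$. Therefore
$$(2-2^\alpha)\Big|\int G\,d\mu\Big|\le C[q^t][v^t]\le C\eta[v^t]^2+C_\eta b(t)[v^t].$$
Integrate (3.4), choose $\eta$ small, and apply Young's inequality. $\square$

**Theorem 3.1.** Let $0<\kappa\le1$ and assume (3.1). Then (1.2) has an energy solution, and every energy solution satisfies
$$\sup_Q\big(\|u\|+|\varepsilon u'|+\|z\|\big)+[v^T]+[z^T]\le C.\tag{3.5}$$

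**Proof.** We first prove the estimate. Let $U(t)=\sup_{s\le t}\|u(s)\|$. By Lemma 3.1(a), the values of $g$ on $[0,t]$ and its jumps before $t$ are bounded by $Cb(t)$. Hence (2.2), (HJ) and Lemma 3.2 yield
$$|\varepsilon u'(t)|^2+\|u(t)\|^2+[v^t]^2\le Cb(t)\big(b(t)+U(t)\big).$$
The right side is nondecreasing, so $U\le Cb$. Thus $U(t)^r\le C+C\int_0^tU^r$, and Gronwall's inequality bounds $U$. Together with Lemma 3.1, this proves (3.5).

For existence, fix $\varepsilon$. Let $(e_k)$ be an orthonormal basis of $H$ with $Ae_k=\lambda_ke_k$. Put $V_n=\operatorname{span}\{e_k:k\le n\}$ and $Y_n=NV_n$. Let $J_n$ be a mollification of $J|_{Y_n}$ with radius $1/n$. For $a,d\in Y_n$,
$$|J_n(a)-J(a)|\le\frac Cn(1+\|a\|),\qquad(\nabla J_n(a),d)\le\sup_{\|a'-a\|\le1/n}J^\circ(a';d).\tag{3.6}$$
Couple (2.1), with input $v_n=Pu_n$, to the equation for $u_n:Q\to V_n$,
$$\langle\varepsilon^2u_n''+Au_n,x\rangle+(\nabla J_n(Nu_n),Nx)=\langle P^*z_n+\ell,x\rangle,\qquad x\in V_n,$$
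with projected initial values. This is a Volterra system whose nonlinearities have linear growth and are Lipschitz on bounded sets. It therefore has a solution on $Q$. Testing with $u_n'$ gives equality in (2.2), with $J_n$ in place of $J$. By (3.6) the energies are uniformly coercive, so (3.5) holds uniformly in $n$. The equation then bounds $u_n''$ in $L^\infty(Q;V^*)$.

By the Arzelà–Ascoli theorem, along a subsequence $u_n\to u$ in $C(Q;H)$ and $u_n'\to u'$ in $C(Q;V^*)$. For every $t$, these convergences also hold weakly in $V$ and in $H$, respectively. By (HN) and Lemma 3.1, the functions $Nu_n,v_n,z_n,w_n$ converge uniformly.

Fix $x\in V_k$, multiply the equation by a nonnegative $\varphi\in C_c^\infty(0,T)$, and integrate. Using (3.6), the upper semicontinuity of $J^\circ$ and Fatou's lemma, we get
$$\int_Q\varphi\,\big(\langle\varepsilon^2u''+Au-g,x\rangle+J^\circ(Nu;Nx)\big)\,dt\ge0.\tag{3.7}$$
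Density and separability give the inequality in (1.2).

Finally, $E_n(0)\to E(0)$ and $E(t)\le\liminf E_n(t)$. Estimate (3.2) is uniform in $n$, so dominated convergence gives $[v_n^t-v^t]+[w_n^t-w^t]\to0$. Thus $W_n(t)\to W(t)$, and (2.2) follows. $\square$

We shall use the inequality in the form of an equation. For a.e. $t$, the functional $g-Au-\varepsilon^2u''$ is bounded above by $J^\circ(Nu;N\,\cdot)\le C\|N\cdot\|$. By the Riesz theorem it equals $N^*\xi(t)$ for a unique $\xi(t)\in\overline{NV}$. This multiplier is weakly measurable, hence measurable, and
$$\varepsilon^2u''+Au+N^*\xi=g,\qquad\|\xi\|\le C,\qquad(\xi,Nx)\le J^\circ(Nu;Nx)\quad\forall x\in V.\tag{3.8}$$

## 4. A convergence result

For $\kappa<1$, estimate (3.5) controls the oscillations of $Pu$ in time. The following unique continuation property transfers this control to $u$.

- **(HU)** If $\omega\ge0$, $x\in V$ and $\xi\in Y$ satisfy $Ax-\omega^2x+N^*\xi=0$ and $Px=0$, then $x=0$.

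The force $\xi$ is arbitrary, so (HU) does not involve the contact law.

**Theorem 4.1.** Let $0<\kappa\le1$, and let $A,N,P$ satisfy (HA) and (HN). The following are equivalent.

(i) $\kappa<1$ and (HU) holds.

(ii) For every $z_0$ and all $J,f,\Theta_j$ satisfying (HJ), (Hf), (HI), the following is true. Let $\varepsilon_n\to0$, and let $(z_n,u_n)$ be energy solutions whose data satisfy (Hg) and (3.1) with a common $R$. Suppose that the loads $\ell_n$ converge uniformly to $\ell$. Then there is a solution $(z,y)$ of (1.1) such that, along a subsequence,
$$z_n\to z\ \text{ uniformly on }Q,\qquad u_n\to y\ \text{ in }L^2(Q;H)\text{ and weakly* in }L^\infty(Q;V).$$

The proof needs three lemmas. We call a pair $\eta\ge0$, $K\ge1$ an *observability pair* if, for all $\omega\ge0$, $x\in V$ and $\xi\in Y$,
$$|x|^2+\|Nx\|^2\le\eta\big(\|x\|^2+\omega^2|x|^2+\|\xi\|^2\big)+K\big(\|Px\|^2+\|Ax-\omega^2x+N^*\xi\|_*^2\big).\tag{4.1}$$

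**Lemma 4.1.** If (HU) holds, then for every $\eta>0$ there is $K$ such that $(\eta,K)$ is an observability pair.

**Proof.** Otherwise there are $\omega_n,x_n,\xi_n$ violating (4.1) with $K=n$ and with left side equal to one. Along a subsequence, $x_n\rightharpoonup x$ in $V$ and $\xi_n\rightharpoonup\xi$ in $Y$. By (HA) and (HN), $x_n\to x$ in $H$ and $Nx_n\to Nx$, so $x\ne0$. Since $\omega_n|x_n|$ is bounded, we may assume $\omega_n\to\omega$. In the limit $Px=0$ and $Ax-\omega^2x+N^*\xi=0$, contrary to (HU). $\square$

**Lemma 4.2.** Let $\kappa<1$ and let $(\eta,K)$ be an observability pair. Under (3.1), every energy solution satisfies
$$\|\delta_hu^T\|_{L^2(\mathbb R;H)}^2+\|\delta_hNu^T\|_2^2\le C\big(\eta+K(h^\alpha+\varepsilon)\big),\qquad0<h\le1,$$
with $C$ independent of $\eta$ and $K$.

**Proof.** By (3.5), Lemma 2.1(a) and (Hg),
$$\|\delta_hv^T\|_2^2+\|\delta_hg^T\|_{L^2(\mathbb R;V^*)}^2\le Ch^\alpha.\tag{4.2}$$
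Choose $\varphi\in C_c^\infty(0,T)$ with $\varphi=1$ on $[\varepsilon,T-\varepsilon]$ and $|\varphi^{(i)}|\le C\varepsilon^{-i}$ for $i\le2$. Put $\tilde u=\varphi u$. By (3.8), on $\mathbb R$ we have
$$\varepsilon^2\tilde u''+A\tilde u+N^*(\varphi\xi)=\tilde g:=\varphi g+2\varepsilon^2\varphi'u'+\varepsilon^2\varphi''u.$$
By (3.5), the differences $\tilde u-u^T$ and $\tilde g-g^T$ are bounded in $V$ and $V^*$, respectively. They vanish outside a set of measure $2\varepsilon$, so their squared $L^2$ norms are $O(\varepsilon)$. Moreover, $\tilde u$, $\varepsilon\tilde u'$ and $\varphi\xi$ are bounded in $L^2(\mathbb R;V)$, $L^2(\mathbb R;H)$ and $L^2(\mathbb R;Y)$.

Apply $\delta_h$ to the equation and take the Fourier transform in time. At frequency $\sigma$, use (4.1) with $\omega=\varepsilon|\sigma|$ for the real and imaginary parts. Integration in $\sigma$ gives
$$\|\delta_h\tilde u\|_{L^2(\mathbb R;H)}^2+\|\delta_hN\tilde u\|_2^2\le C\eta+K\big(\|\delta_hP\tilde u\|_2^2+\|\delta_h\tilde g\|_{L^2(\mathbb R;V^*)}^2\big).$$
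Replace $\tilde u,\tilde g$ by $u^T,g^T$ and use (4.2). $\square$

**Lemma 4.3.** Let $\kappa=1$, and let $z_*\in Z$ be a unit vector with $P^*z_*\ne0$. Take $J=0$, $\ell=0$, $z_0=0$, $u_0=u_1=0$, $\Theta_1\equiv z_*$, $\Theta_j=0$ for $j>1$, and
$$f(t,z,v)=\Phi(v-PA^{-1}P^*z),\qquad\Phi(a)=a+(a,z_*)_+\,z_*.$$
These data satisfy the hypotheses of Section 3. The only solution of (1.1) has $z=z_*$ on $(\tau_1,T]$. However, there is $\beta>0$ such that the energy solutions satisfy
$$\liminf_{\varepsilon\to0}\,(z_\varepsilon(\tau_1+s)-z_*,z_*)\ge\beta s-Cs^2,\qquad0<s\le T-\tau_1.$$

**Proof.** The map $\Phi$ is the gradient of $\frac12\|a\|^2+\frac12(a,z_*)_+^2$, so (Hf) holds. In (1.1) we have $y=A^{-1}P^*z$. Hence $f(t,z,Py)=0$, which determines $z$.

In (1.2), put $d=u-A^{-1}P^*z_\varepsilon$ and $p=\varepsilon u'$. Away from $\tau_1$,
$$d'=\varepsilon^{-1}p-A^{-1}P^*z_\varepsilon',\qquad p'=-\varepsilon^{-1}Ad,\qquad z_\varepsilon'=\Phi(Pd).$$
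The free wave group preserves $\langle Ad,d\rangle+|p|^2$. By Duhamel's formula and Gronwall's inequality, the solution vanishes up to $\tau_1$. Just after the impulse, $p=0$ and $d=d_0:=-A^{-1}P^*z_*$. Since $z_\varepsilon'$ is bounded by (3.5),
$$d(\tau_1+s)=\cos(s\sqrt A/\varepsilon)\,d_0+O(s)\quad\text{in }V,$$
uniformly in $\varepsilon$. Consequently,
$$(z_\varepsilon'(\tau_1+s),z_*)=\chi(s/\varepsilon)+\chi(s/\varepsilon)_++O(s),\qquad\chi(\sigma)=-\sum_k\lambda_k(d_0,e_k)_H^2\cos(\sigma\sqrt{\lambda_k}).$$
The series converges uniformly. Thus $\chi$ is a nonzero almost periodic function with mean zero. It follows that $|\chi|$ has a positive mean $2\beta$, and that $\chi_+$ has mean $\beta$. Integration in $s$ proves the claim. $\square$

**Proof of Theorem 4.1.** Assume (i). Given $\eta>0$, Lemmas 4.1 and 4.2 give $\|\delta_hu_n^T\|^2_{L^2(\mathbb R;H)}\le C\eta$ for all small $h$ and large $n$. The finitely many remaining indices are covered by continuity of translations. Thus the time translations of $(u_n)$ are equicontinuous in $L^2(\mathbb R;H)$. The sequence is bounded in $L^\infty(Q;V)$ and $V\subset H$ is compact, so it is relatively compact in $L^2(Q;H)$ by [17].

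Along a subsequence, $u_n\to y$ in $L^2(Q;H)$, in $H$ for a.e. $t$, and weakly* in $L^\infty(Q;V)$. By (HN), $Nu_n\to Ny$ a.e. and $Pu_n\to Py$ in $L^r(Q;Z)$. Lemma 3.1(a) shows that $z_n$ converges uniformly to the solution $z$ of (2.1) with input $Py$. In (3.7), the inertial term equals $\varepsilon_n^2\int\varphi''(u_n,x)_H\,dt$, which tends to zero. Fatou's lemma and the upper semicontinuity of $J^\circ$ now give the inequality in (1.1). This proves (ii).

Conversely, suppose that (HU) fails for some $\omega,\xi$ and $x\ne0$. If $Nx=0$, put $J(a)=|(\xi,a)|$. If $Nx\ne0$, choose a bounded symmetric operator $M$ on $Y$ with $MNx=\xi$. Let $J(a)$ be $\frac12(Ma,a)$ times a smooth radial cutoff equal to one for $\|a\|\le\|Nx\|+1$. In both cases (HJ) holds, and $s\xi\in\partial J(sNx)$ for $|s|\le1$.

Take $f(t,z,v)=v$, $\Theta_j=0$ and $z_0=0$. Put $\sigma_\varepsilon=\omega/\varepsilon$ if $\omega>0$, and $\sigma_\varepsilon=\varepsilon^{-1/2}$ if $\omega=0$. Then
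$$z_\varepsilon=0,\qquad u_\varepsilon(t)=x\cos(\sigma_\varepsilon t)$$
is an energy solution, with equality in (2.2), for the load $\ell_\varepsilon=(\omega^2-\varepsilon^2\sigma_\varepsilon^2)u_\varepsilon$. These loads tend to zero together with their derivatives. As $\varepsilon\to0$, no subsequence of $u_\varepsilon$ converges in $L^2(Q;H)$, so (ii) fails.

Finally, suppose that (HU) holds and $\kappa=1$. Applying (HU) to an eigenvector of $A$ shows that $P\ne0$. Hence (ii) fails by Lemma 4.3. $\square$

To estimate the error, we add the smallness condition of [18].

- **(HO)** $J^\circ(a;a'-a)+J^\circ(a';a-a')\le c_J\|a-a'\|^2$ for $a,a'\in Y$, where $c_J\ge0$ and $c_J\|N\|^2<m_A$.

For solutions $(z_\varepsilon,u_\varepsilon)$ of (1.2) and $(z,y)$ of (1.1) with the same load, put
$$\operatorname{err}_\varepsilon=\sup_Q\|z_\varepsilon-z\|+\|u_\varepsilon-y\|_{L^2(Q;H)}.$$

**Theorem 4.2.** Assume the hypotheses of Section 3, (3.1), (HO) and $\kappa<1$. Then (1.1) has a unique solution. Let $(\eta,K)$ be an observability pair and put $\gamma=\eta+K\varepsilon^{1-\kappa}$. Every energy solution satisfies
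$$\operatorname{err}_\varepsilon\le C\gamma^{1/(2r)}.$$
If $J$ has a Lipschitz gradient, then $\operatorname{err}_\varepsilon\le C\gamma^{1/r}$. The constants are independent of $\eta$ and $K$.

**Proof.** For $G\in V^*$, the functional $\frac12\langle Ax,x\rangle+J(Nx)-\langle G,x\rangle$ is coercive and weakly lower semicontinuous. A minimizer solves the static inequality with load $G$, and it has a multiplier as in (3.8). By (HO), multipliers $\xi_1,\xi_2$ at points $x_1,x_2$ satisfy
$$(\xi_1-\xi_2,N(x_1-x_2))\ge-c_J\|N(x_1-x_2)\|^2.\tag{4.3}$$
Hence, as in [18], the static solution $S(G)$ is unique and $S:V^*\to V$ is Lipschitz.

Put $\tilde f(t,z,a)=f(t,z,PS(P^*z+\ell(t))+a)$. This map is measurable in $t$ and Lipschitz in $(z,a)$, and $\tilde f(\cdot,0,0)$ is bounded. Nothing more was used for unique solvability and part (a) of Lemma 3.1. Problem (1.1) reduces to (2.1) with law $\tilde f$ and input zero, so it has a unique solution.

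Write $u=u_\varepsilon$, $g=P^*z_\varepsilon+\ell$ and $y_\varepsilon=S(g)$. Then $z_\varepsilon$ solves the same equation with input $P(u-y_\varepsilon)$. All these functions are uniformly bounded, so Lemma 3.1(a) gives
$$\operatorname{err}_\varepsilon\le C\Delta^{1/r},\qquad\Delta=\int_Q\big(|u-y_\varepsilon|^2+\|P(u-y_\varepsilon)\|^2\big)\,dt.$$
We may assume $\gamma\le1$. It remains to prove $\Delta\le C\gamma^{1/2}$ in general, and $\Delta\le C\gamma$ when $\nabla J$ is Lipschitz.

Let $\phi\in C_c^\infty(0,\varepsilon)$ be a probability density with $\varepsilon^2\|\phi''\|_{L^1}\le C$. For $t\in(\varepsilon,T)$, put $\bar u(t)=\int\phi(h)u(t-h)\,dh$, and define $\bar\xi,\bar g$ similarly. If $\xi_0$ is the multiplier of $y_\varepsilon(t)$, then
$$A(\bar u-y_\varepsilon)+N^*(\bar\xi-\xi_0)=G_\varepsilon:=\bar g-g-\varepsilon^2\bar u''.\tag{4.4}$$
Define
$$\begin{aligned}
\operatorname{Var}(t)&=\int\phi(h)\|Nu(t-h)-N\bar u(t)\|^2\,dh,\\
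\operatorname{Cov}(t)&=\int\phi(h)\big(\xi(t-h),Nu(t-h)-N\bar u(t)\big)\,dh.
\end{aligned}$$
Apply (4.3) to $u(t-h)$ and $y_\varepsilon(t)$, and average in $h$. We obtain
$$(\bar\xi-\xi_0,N(\bar u-y_\varepsilon))\ge-c_J\|N(\bar u-y_\varepsilon)\|^2-c_J\operatorname{Var}-\operatorname{Cov}.$$
Testing (4.4) with $\bar u-y_\varepsilon$ therefore gives
$$\|\bar u-y_\varepsilon\|^2\le C\big(\|G_\varepsilon\|_*^2+\operatorname{Var}+|\operatorname{Cov}|\big).\tag{4.5}$$

We have $\bar u''=-\int\phi''(h)\,\delta_hu\,dh$ and $\operatorname{Var}\le\int\phi(h)\|\delta_hNu\|^2\,dh$. Lemma 4.2 and (4.2), with $h\le\varepsilon$, thus yield
$$\int_\varepsilon^T\big(\|G_\varepsilon\|_*^2+\operatorname{Var}+|u-\bar u|^2+\|P(u-\bar u)\|^2\big)\,dt\le C\gamma.$$
Since $\xi$ is bounded, $|\operatorname{Cov}|\le C\operatorname{Var}^{1/2}$. If $\nabla J$ is Lipschitz, we may take $\xi=\nabla J(Nu)$. Subtracting $\nabla J(N\bar u(t))$ from $\xi(t-h)$ does not change $\operatorname{Cov}$, and so $|\operatorname{Cov}|\le C\operatorname{Var}$. The interval $(0,\varepsilon)$ contributes at most $C\varepsilon$ to $\Delta$. Both bounds now follow from (4.5). $\square$

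**Example 4.1.** For an elastically supported rod, take $V=H^1(0,1)$, $H=L^2(0,1)$, $Px=x(0)$, $Nx=x(1)$ and $\langle Ax,\phi\rangle=\int_0^1x'\phi'+x(0)\phi(0)$. For $a\in[0,1]$, test $G=Ax-\omega^2x+N^*\xi$ with $\phi(s)=\omega^{-1}\sin(\omega(a-s)_+)$, read as $(a-s)_+$ if $\omega=0$. This gives
$$x(a)=(\cos\omega a+\phi(0))\,x(0)-\langle G,\phi\rangle.$$
Since $|\phi|,|\phi'|\le1$, inequality (4.1) holds with $\eta=0$. If (HO) holds, $\frac12<\kappa<1$ and $\nabla J$ is Lipschitz, we may take $r=2$ and obtain $\operatorname{err}_\varepsilon\le C\varepsilon^{(1-\kappa)/2}$.

**Example 4.2.** This exponent is optimal for Theorem 4.2, and the sign in (Hf) cannot be reversed. Let $\kappa<1$, let all spaces be $\mathbb R$, and take $A=N=P=1$, so that (4.1) holds with $\eta=0$. Take $f=\pm v$ and $u_0=1$, with all other data zero. Then $y=0$ and $\varepsilon^2u''+u=\pm I^\kappa u$. Put $M_\varepsilon=\sup_Q(|u|+|\varepsilon u'|)$. For $\operatorname{Re}s\ge1$ and $|s|\le2/\varepsilon$, integration against $e^{-st}$ gives
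$$(\varepsilon^2s^2+1\mp s^{-\kappa})\int_0^Te^{-st}u\,dt=\varepsilon^2s+O(M_\varepsilon e^{-T\operatorname{Re}s}).$$

For $f=v$, we have $M_\varepsilon\le C$. At $s=\varepsilon^{-\alpha}+i/\varepsilon$, the first factor has modulus at most $4\varepsilon^\kappa$. For small $\varepsilon$ the integral therefore has modulus at least $c\varepsilon^\alpha$. The Cauchy–Schwarz inequality gives $\|u\|_{L^2(Q)}\ge c\varepsilon^{(1-\kappa)/2}$.

For $f=-v$, the implicit function theorem gives a zero of the first factor with $\varepsilon s=i+\frac i2e^{-i\kappa\pi/2}\varepsilon^\kappa+O(\varepsilon^{2\kappa})$. At this zero, $\operatorname{Re}s\ge c\varepsilon^{-\alpha}$. Hence $M_\varepsilon\ge c\varepsilon\exp(c\varepsilon^{-\alpha})\to\infty$.

## 5. An application

Let an elastic body occupy a bounded connected Lipschitz domain $\Omega\subset\mathbb R^n$, $n=2,3$, with outer normal $\nu$. Its boundary is divided into disjoint measurable parts $\Sigma_1,\Sigma_2,\Sigma_3$. We assume that $\Sigma_1$ has positive measure and that $\Sigma_2$ has nonempty relative interior. Let $\mathbf e(u)$ be the linearized strain. The subscripts $\nu$ and $\tau$ denote normal and tangential components.

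**Problem 5.1.** Find a displacement $u$, a stress $\sigma$ and a traction density $f_2$ such that
$$\begin{aligned}
&\varepsilon^2\rho\,u''=\operatorname{Div}\sigma+f_0,\quad\sigma=\mathbb A\mathbf e(u)&&\text{in }\Omega,\\
&u=0&&\text{on }\Sigma_1,\\
&\sigma\nu+k_0u=f_2,\quad{}^CD_0^\kappa f_2=F(t,f_2,u|_{\Sigma_2}),\quad\Lambda f_2(\tau_j)=\Theta_j(f_2(\tau_j^-))&&\text{on }\Sigma_2,\\
&-\sigma_\nu\in\partial j_\nu(u_\nu),\quad-\sigma_\tau\in\partial j_\tau(u_\tau)&&\text{on }\Sigma_3,
\end{aligned}$$
with prescribed values of $u$, $\varepsilon u'$ and $f_2$ at $t=0$.

Here $k_0\ge0$. For $\varepsilon=k_0=0$, this is the model of [18] with a traction law that depends on $u$ through its trace. The choice $F=bu-af_2$, with $a,b>0$ and $k_0>b/a$, describes a fractional Zener support.

Let $V=\{x\in H^1(\Omega;\mathbb R^n):x=0\text{ on }\Sigma_1\}$, and let $H=L^2(\Omega;\mathbb R^n)$ with weight $\rho$. Let $P$ and $N$ be the traces into $Z=L^2(\Sigma_2;\mathbb R^n)$ and $Y=L^2(\Sigma_3;\mathbb R^n)$. Set $z=f_2$, $f=F$, and
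$$\langle Ax,\phi\rangle=\int_\Omega\mathbb A\mathbf e(x):\mathbf e(\phi)+k_0\int_{\Sigma_2}x\cdot\phi,\qquad J(a)=\int_{\Sigma_3}\big(j_\nu(a_\nu)+j_\tau(a_\tau)\big),\qquad\langle\ell,\phi\rangle=\int_\Omega f_0\cdot\phi.$$
We impose the following hypotheses.

- **H($\mathbb A$)** The density $\rho$ and the tensor $\mathbb A$ are bounded and uniformly positive, and $\mathbb A_{ijkl}=\mathbb A_{klij}=\mathbb A_{jikl}$. Either both are constant (the *homogeneous* case), or $\mathbb A$ is isotropic with Lipschitz shear modulus.
- **H($j$)** The functions $j_\nu,j_\tau$ are measurable on $\Sigma_3$, locally Lipschitz in the displacement, and zero at zero. Their generalized gradients have uniformly linear growth. Either they are bounded below, or (HO) holds.
- **H($F$)** The maps $F,\Theta_j,\ell$ satisfy (Hf), (HI), (Hg).

Korn's inequality and Rellich's theorem give (HA), and the multiplicative trace inequality gives (HN). Under (HO) one has $J(a)\ge-m_J\|a\|-\frac{c_J}2\|a\|^2$, so H($j$) gives (HJ) in both cases. We take (1.2) and (1.1) as the weak forms of Problem 5.1 and of its quasistatic version. They imply the usual variational formulations, because $J^\circ$ is bounded above by the integral of $j_\nu^\circ+j_\tau^\circ$ (see [14]).

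### 5.1. The quasistatic limit for the contact problem

**Theorem 5.1.** Assume H($\mathbb A$), H($j$), H($F$) and $0<\kappa<1$. Then Problem 5.1 has energy solutions. Every sequence of them with $\varepsilon\to0$, a fixed load and a common bound (3.1) has a subsequence converging to a quasistatic solution. The tractions converge uniformly on $Q$ in $L^2(\Sigma_2)$, the displacements in $L^2(Q\times\Omega)$, and the stresses weakly* in $L^\infty(Q;L^2(\Omega))$. Under (HO), the whole sequence converges.

For $\kappa=1$, on every such body, there are admissible data with zero initial values and one nonzero impulse for which the tractions do not converge to the quasistatic traction.

**Proof.** By Theorems 3.1, 4.1, 4.2 and Lemma 4.3, it suffices to verify (HU).

Near an interior point of $\Sigma_2$, push the boundary graph outwards by a small smooth bump. This produces a connected Lipschitz domain $\tilde\Omega\supset\Omega$ such that $\tilde\Omega\cap\partial\Omega\subset\Sigma_2$ and $\tilde\Omega\setminus\overline\Omega\ne\emptyset$. For $G=Ax-\omega^2x+N^*\xi$ and $\phi\in C_c^\infty(\tilde\Omega;\mathbb R^n)$, we have $\phi|_\Omega\in V$, $N\phi=0$, and
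$$\langle G,\phi\rangle=\int_\Omega\big(\mathbb A\mathbf e(x):\mathbf e(\phi)-\omega^2\rho\,x\cdot\phi\big)+k_0\int_{\Sigma_2}x\cdot\phi.\tag{5.1}$$

Suppose $G=0$ and $Px=0$. Extend the coefficients to $\tilde\Omega$ within the class H($\mathbb A$). The zero extension $\tilde x$ belongs to $H^1_{\rm loc}(\tilde\Omega)$, solves $\operatorname{Div}\mathbb A\mathbf e(\tilde x)+\omega^2\rho\tilde x=0$, and vanishes on an open set.

In the homogeneous case $\tilde x$ is analytic, hence zero. In the isotropic case we use the theorem of Lin, Nakamura, Uhlmann and Wang [11]. It states that a nonzero $H^1_{\rm loc}$ solution on a connected open set vanishes to at most finite order at each point. Its hypotheses are that the Lamé system is uniformly strongly elliptic, the shear modulus is Lipschitz, and the other Lamé coefficient and the zeroth order coefficient are bounded. Thus $x=0$ in both cases. $\square$

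### 5.2. An error estimate for the contact problem

**Lemma 5.1.** For a homogeneous body there are $a,C>0$ such that $(\eta,\exp(C\eta^{-a}))$ is an observability pair for all $0<\eta<1$.

**Proof.** After rescaling we may take $\rho=1$. Put $G=Ax-\omega^2x+N^*\xi$ and $\delta=\|Px\|+\|G\|_*$. We claim that there is $a_1>0$ such that, for small $d>0$,
$$\|x\|=1,\quad\omega^2\le d^{-1},\quad\delta\le\exp(-d^{-a_1})\quad\Longrightarrow\quad|x|^2\le Cd.\tag{5.2}$$
By homogeneity, this claim implies, for all $x,\omega,\xi$,
$$|x|^2\le Cd\big(\|x\|^2+\omega^2|x|^2\big)+C\exp(2d^{-a_1})\,\delta^2.$$
Also $\|Nx\|^2\le\frac\eta2\|x\|^2+C\eta^{-1}|x|^2$. The lemma then follows on taking $d=c\eta^2$.

To prove (5.2), let $\mathcal L=\operatorname{Div}\mathbb A\mathbf e(\cdot)$, and let $\tilde x\in L^2(\tilde\Omega)$ be the zero extension of $x$. One more integration by parts in (5.1) gives
$$\|(\mathcal L+\omega^2)\tilde x\|_{H^{-2}(\tilde\Omega)}\le C\delta.$$
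On $D=\tilde\Omega\times(-1,1)$, put $X(p,s)=e^{\omega s}\tilde x(p)$ and $\mathcal M=\mathcal L+\partial_s^2$. The system $\mathcal M$ is elliptic, homogeneous of order two, and has constant coefficients. Moreover, $\|\mathcal MX\|_{H^{-2}(D)}\le Ce^\omega\delta$.

Write $\mathcal MX$ as a sum of derivatives, of order at most two, of $L^2(D)$ functions with norms at most $Ce^\omega\delta$. Extend these functions by zero and convolve the sum with the fundamental solution of $\mathcal M$. This gives $X=X_1+X_2$, where
$$\|X_1\|_{L^2(D)}\le Ce^\omega\delta,\qquad\mathcal MX_2=0\ \text{ in }D,\qquad\|X_2\|_{L^2(D)}\le Ce^\omega.$$
On a fixed small ball $B_0\subset(\tilde\Omega\setminus\overline\Omega)\times(-1,1)$ we have $X=0$. Hence $\|X_2\|_{L^2(B_0)}\le Ce^\omega\delta$.

There are $C$ and $\theta\in(0,1)$, depending only on $\mathcal M$, such that
$$\|X_2\|_{L^2(2B)}\le C\|X_2\|_{L^2(B)}^\theta\|X_2\|_{L^2(4B)}^{1-\theta}\tag{5.3}$$
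for every ball $B$ with $4B\subset D$. This is the classical three-ball inequality (compare [8]). Indeed, scale $B$ to the unit ball. Interior analytic estimates extend $X_2$ to a fixed complex neighbourhood of $\overline{2B}$, with bound $C\|X_2\|_{L^2(4B)}$. They also bound it on $\frac12B$ by $C\|X_2\|_{L^2(B)}$. The two-constants theorem on each complexified diameter gives (5.3).

Let $\Omega_d=\{p\in\Omega:\operatorname{dist}(p,\partial\Omega)\ge d\}$. Since $D$ is Lipschitz, every point of $\Omega_d\times(0,\frac12)$ is the centre of the last ball in a chain $B_0,\dots,B_k$ with
$$4B_i\subset D,\qquad B_{i+1}\subset2B_i,\qquad k\le C\log(1/d),\qquad\operatorname{radius}(B_k)\ge cd.$$
Thus $\theta^k\ge d^{a_0}$ for some $a_0>0$, and iteration of (5.3) gives $\|X_2\|_{L^2(B_k)}\le Ce^\omega\delta^{d^{a_0}}$. Take $a_1=a_0+1$ and cover $\Omega_d\times(0,\frac12)$ by at most $Cd^{-n-1}$ such balls. We obtain
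$$\|x\|_{L^2(\Omega_d)}^2\le Cd^{-n-1}\exp(2d^{-1/2}-2d^{-1})\le Cd.$$
Finally, on a Lipschitz domain, $\|x\|_{L^2(\Omega\setminus\Omega_d)}^2\le Cd\|x\|_{H^1(\Omega)}^2$. This proves (5.2). $\square$

**Theorem 5.2.** Let $0<\kappa<1$.

(a) Suppose that the body is homogeneous and that H($\mathbb A$), H($j$), H($F$) and (HO) hold. There is $\vartheta>0$ such that all energy solutions with data satisfying (3.1) obey
$$\operatorname{err}_\varepsilon\le C|\log\varepsilon|^{-\vartheta}.$$

(b) There are a homogeneous isotropic annulus and data as in (a), with $u_0$ and $\ell$ depending on $\varepsilon$ and with $R$ fixed, for which energy solutions satisfy, for small $\varepsilon$,
$$\operatorname{err}_\varepsilon\ge c|\log\varepsilon|^{-1},\qquad\|u_\varepsilon-y\|_{L^2(Q;V)}\ge c.$$

Thus, under these hypotheses, neither a uniform power rate nor uniform strong convergence of the stresses holds in general.

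**Proof.** (a) For small $\varepsilon$, choose $\eta$ in Lemma 5.1 so that $K=\varepsilon^{-\alpha/2}$. Then $\eta+K\varepsilon^\alpha\le C|\log\varepsilon|^{-1/a}$, and Theorem 4.2 applies.

(b) Consider a homogeneous isotropic unit disc with $\rho=1$ and free boundary. For $k\ge2$, let $\mathcal X_k$ be the space of $H^1$ fields whose polar components have angular frequency $k$. The elasticity operator commutes with rotations. A minimizer $x_k$ of its Rayleigh quotient on $\mathcal X_k$, with $\|x_k\|_{L^2}=1$, is therefore an eigenfunction. A test field supported away from the origin shows that its eigenvalue satisfies $\omega_k^2\le Ck^2$.

The Cartesian components of a field in $\mathcal X_k$ have angular frequencies $k\pm1$. Hence
$$\int|\nabla x|^2\,dp\ge(k-1)^2\int\frac{|x|^2}{|p|^2}\,dp,\qquad x\in\mathcal X_k.\tag{5.4}$$
Together with Korn's inequality, this gives $ck\le\|x_k\|_{H^1}\le Ck$.

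For $r_0<1/3$, let $\chi(p)=\exp(k(3r_0-|p|)_+)-1$, and let $\mathbf s$ be the symmetric part of $\nabla\chi\otimes x_k$. Testing the eigenvalue equation with $\chi^2x_k$ gives
$$\int\mathbb A\mathbf e(\chi x_k):\mathbf e(\chi x_k)=\omega_k^2\|\chi x_k\|_{L^2}^2+\int\mathbb A\mathbf s:\mathbf s.$$
Since $|\nabla\chi|\le k(\chi+1)$, Korn's inequality and (5.4) yield
$$\frac{(k-1)^2}{9r_0^2}\|\chi x_k\|_{L^2}^2\le\|\nabla(\chi x_k)\|_{L^2}^2\le C_1k^2\big(\|\chi x_k\|_{L^2}^2+1\big),$$
with $C_1$ independent of $r_0$ and $k$. Fix $r_0$ with $72C_1r_0^2\le1$. Then $\|\chi x_k\|_{L^2}\le1$ and $\|\chi\nabla x_k\|_{L^2}\le Ck$. Therefore
$$\|x_k\|_{H^1(|p|<2r_0)}\le Cke^{-kr_0}.$$

Let $\Omega=\{r_0<|p|<1\}$. Let $\Sigma_3$ be the outer circle, and divide the inner circle into two arcs $\Sigma_1$ and $\Sigma_2$. Take $j_\nu=j_\tau=0$, $F(t,z,v)=v$, $\Theta_j=0$ and $z_0=0$. Multiply $x_k$ by a fixed smooth cutoff that vanishes near $\{|p|\le r_0\}$ and equals one for $|p|\ge2r_0$. The resulting field $\tilde x_k\in V$ satisfies $P\tilde x_k=0$. Its residual is a body force supported where the cutoff varies, and
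$$\|A\tilde x_k-\omega_k^2\tilde x_k\|_*\le Cke^{-kr_0}.$$

Choose $k=\lceil3|\log\varepsilon|/r_0\rceil$. Then $z_\varepsilon=0$ and $u_\varepsilon=k^{-1}\tilde x_k\cos(\omega_kt/\varepsilon)$ form an energy solution for the load
$$\ell_\varepsilon=k^{-1}\cos(\omega_kt/\varepsilon)\,(A\tilde x_k-\omega_k^2\tilde x_k).$$
Both $\ell_\varepsilon$ and $\dot\ell_\varepsilon$ are $O(\varepsilon)$ in $L^\infty(Q;V^*)$, and (3.1) holds with a fixed $R$. By linearity, the quasistatic displacement is $O(\varepsilon)$ in $V$. On the other hand, $\|u_\varepsilon\|_{L^2(Q;H)}\ge c/k$ and $\|u_\varepsilon\|_{L^2(Q;V)}\ge c$. This proves (b). $\square$
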